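# The gap between distributional and transport-theoretic measures in soft clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

In this article, we quantify the difference between two frameworks for comparing evidential clusterings: the distributional and the transport-theoretic measures of Campagner, Ciucci and Denœux. Their equivalence theorems bound the gap between the lower measures by a number that is never below 1. We also show that their necessary condition for equality of the upper measures is incorrect. For base metrics that depend only on the contingency table and change little when few objects are reassigned, we give approximate formulas for all four measures, and hence for both gaps, for every pair of evidential clusterings. With $n$ objects, a fixed number of clusters, and the Rand or partition distance, the error is $O(n^{-1/2})$, and this order is attained. For the Rand distance and a bounded number of clusters, we give explicit necessary and sufficient conditions for asymptotic equivalence when both clusterings are fuzzy or one is rough. By contrast, deciding exact equality of the lower measures is NP-hard when the number of clusters is unbounded. Finally, we obtain deterministic additive approximation schemes: for all four measures when the number of clusters is fixed and the base metric is efficiently computable, and for three of them under the Rand distance with up to $n$ clusters.

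**Key words:** Soft clustering, Evidential clustering, Comparison, Optimal transport, Approximation schemes

## 1. Introduction

A *hard clustering* places each object in exactly one cluster. A *soft clustering* also records the uncertainty about this placement. Evidential clustering [7] does so by attaching a mass function to every object, and it includes rough and fuzzy clustering as special cases. Validating such a clustering requires a way to compare it with a reference, which may itself be soft.

Campagner, Ciucci and Denœux proposed two general solutions. Both regard an evidential clustering as a random set of hard clusterings, and both yield a lower and an upper value. The *distributional measures* [4] draw the two random sets independently, whereas the *transport-theoretic measures* [5] couple them optimally. Theorems 3.7 and 3.8 of [4] address when the two constructions agree, but they give no usable estimate of the difference when they do not. In that case the sampling algorithms of [4] also carry no guarantee for the transport-theoretic measures.

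We make three contributions. First, for a class of *regular* base metrics, which includes the three metrics considered in [4], we determine both gaps up to an explicit error (Theorem 3.2, our main result). The error vanishes as the number $n$ of objects grows with the number $k$ of clusters fixed. The reason is that a nearly optimal coupling can be chosen object by object, even though the cost is not additive over objects.

Second, we study the conditions for equivalence. We correct the exact criterion and prove that equality of the lower measures is NP-hard to decide for unbounded $k$. We give a closed approximate formula for the lower gap under the partition distance. For the Rand distance and bounded $k$, we show that the frameworks agree asymptotically on two fuzzy clusterings if and only if almost every object is almost hard in at least one of them.

Finally, we address the complexity question left open in [4]. For fixed $k$ and efficiently computable regular metrics, the distributional measures can be computed exactly, and the transport-theoretic ones to any fixed additive error, in polynomial time. For the Rand distance and any $k\le n$, all four measures are NP-hard to compute, and we give an additive approximation scheme for all but the upper transport-theoretic measure.

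Section 2 fixes the notation and reviews earlier results. Section 3 studies the gaps, and Section 4 the algorithms. Section 5 contains examples that show sharpness, and Section 6 lists open problems. The standard results that we use are stated in Appendix A.

## 2. Background and Related Work

We describe clusterings and base metrics in Section 2.1, the two frameworks in Section 2.2, and previous results in Section 2.3.

### 2.1. Background on Clustering

Let $X$ be a set of $n$ objects and $\Omega$ a set of $k$ labels, with $2\le k\le n$. A hard clustering is a map $C:X\to\Omega$. As in the examples of [4], labels may remain unused.

A rough clustering $R=(A_x)_{x\in X}$ is a family of nonempty subsets of $\Omega$. We write $C(R)$ for the set of hard clusterings with $C(x)\in A_x$ for all $x$. An evidential clustering $M=(m_x)_{x\in X}$ is a family of mass functions on the nonempty subsets of $\Omega$. Following [4, Eq. (1)], we identify it with the random rough clustering whose sets $A_x\sim m_x$ are independent. It is *rough* if every $m_x$ has a single focal set. It is *fuzzy* if all focal sets are singletons, in which case we write $\mu_x(i)=m_x(\{i\})$.

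A *hard clustering metric* is a pseudo-metric $d$ that vanishes exactly on pairs inducing the same partition. The *table* of $(C_1,C_2)$ is
$$p_{ij}=\tfrac1n|\{x:C_1(x)=i,\ C_2(x)=j\}|,$$
and its vectors of row and column sums are denoted by $a$ and $b$.

**Definition 2.1.** A hard clustering metric is *regular with modulus* $\rho$ if it depends only on the table, and $d(C,C')\le\rho(\delta)$ whenever $C$ and $C'$ differ on at most $\delta n$ objects. Here $\rho:[0,\infty)\to[0,\infty)$ is concave, nondecreasing, independent of $n$, and tends to $0$ at $0$.

Let $\|\cdot\|$ be the Euclidean norm. The *Rand distance* $1-\mathsf{Rand}$ is the fraction of ordered pairs of objects that are joined by exactly one of the two clusterings. It equals
$$D(p)=\|a\|^2+\|b\|^2-2\|p\|^2, \tag{1}$$
and it is regular with $\rho(\delta)=2\delta$.

The *partition distance* is $\min_\pi\frac1n|\{x:\pi(C_1(x))\ne C_2(x)\}|$, where $\pi$ ranges over the permutations of $\Omega$. It is regular with $\rho(\delta)=\delta$. (The normalization in [4] differs by the factor $n/(n-1)$.) By Fano's inequality, the variation of information is regular with $\rho(\delta)=2H(\min\{\delta,\frac12\})+2\delta\ln k$, where $H$ is the binary entropy.

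### 2.2. Distributional and Transport-Theoretic Measures

For rough clusterings $R_1,R_2$, let $d^l$ and $d^u$ be the minimum and the maximum of $d$ on $C(R_1)\times C(R_2)$. Let $d^H$ be the Hausdorff distance between $C(R_1)$ and $C(R_2)$.

Fix evidential clusterings $M_1=(m_x)$ and $M_2=(m'_x)$, with random rough clusterings $R_1=(A_x)$ and $R_2=(B_x)$. A *coupling* $\sigma$ is a joint law of $(R_1,R_2)$ with these marginals, and $\sigma_0$ denotes the independent coupling. The lower and upper expectations of the distributional measure [4] are
$$\underline{\mathbb E}=\mathbb E_{\sigma_0}d^l,\qquad \overline{\mathbb E}=\mathbb E_{\sigma_0}d^u.$$
The transport-theoretic measures [5] are
$$d_0^M=\min_\sigma\mathbb E_\sigma d^l,\qquad d_1^M=\min_\sigma\mathbb E_\sigma d^H.$$
We study the two nonnegative gaps
$$G_0=\underline{\mathbb E}-d_0^M,\qquad G_1=\overline{\mathbb E}-d_1^M.$$
In algorithmic statements, the input lists the focal sets of each object with their rational masses, and $N$ is its length.

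### 2.3. Previous Results

Both gaps vanish if one of the clusterings is hard [5, Theorem 3.3]. According to [4, Theorem 3.7], $G_0=0$ exactly when $d^l$ vanishes on all focal pairs or the optimal coupling is $\sigma_0$. The second condition essentially restates the equality. The accompanying upper bound on $G_0$ is always at least 1, so it is uninformative for normalized metrics. Theorem 3.8 of [4] asserts that $G_1=0$ only if one clustering is hard. Example 3.1 below disproves this.

On the algorithmic side, [5] gives approximation and bounding procedures tailored to the Rand and partition distances. The sampling procedures of [4] are general, but they may need exponentially many samples (Example 5.3). Liu et al. [11] give an efficient approximation scheme for the least Rand distance when only the cluster sizes are prescribed. Their problem has no object-specific constraints and no randomness.

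In optimal transport, product couplings are optimal between product laws when the cost is additive over coordinates. Yu [16] treats thresholded additive costs for identically distributed coordinates by reducing to transport between empirical distributions. We also use empirical distributions. However, our objects have different laws, so this reduction by symmetry is unavailable. Exact transport from a product law can be #P-hard [15].

## 3. Relations between the Two Frameworks

We first consider exact equality. We then prove the main theorem, and finally derive explicit statements for the two most common base metrics.

### 3.1. Exact Equivalence

**Example 3.1.** Let $X=\{x_1,x_2\}$ and $\Omega=\{1,2\}$, and let both clusterings assign $x_1$ to cluster 1. Let $m_{x_2}(\Omega)=1$ and $m'_{x_2}(\{1\})=m'_{x_2}(\{2\})=\frac12$. Each clustering is compatible with two different partitions, so neither is hard. Since $R_1$ is deterministic, there is only one coupling. Since $C(R_2)$ is always a singleton, $d^H=d^u$. Hence $G_1=0$ for every $d$.

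The correct criterion follows from a standard fact about product couplings (see, e.g., [13]). Call a cost *separable* if it has the form $g(R_1)+g'(R_2)$ on the support of $\sigma_0$.

**Proposition 3.1.** *We have $G_0=0$ iff $d^l$ is separable. We have $G_1=0$ iff $d^H$ is separable and equals $d^u$ on the support of $\sigma_0$.*

*Proof.* A separable cost has the same expectation under all couplings. Conversely, if $\sigma_0$ is optimal for a cost, complementary slackness shows that the cost equals the sum of two dual potentials on the support of $\sigma_0$. This proves the first claim. For the second, write $G_1$ as the sum of the nonnegative terms $\mathbb E_{\sigma_0}(d^u-d^H)$ and $\mathbb E_{\sigma_0}d^H-d_1^M$. □

Unless P = NP, no criterion for $G_0=0$ can be checked efficiently in general.

**Theorem 3.1.** *For every hard clustering metric, with $k$ part of the input, it is NP-hard to decide whether $G_0=0$. This holds even if each clustering has only two focal rough clusterings.*

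*Proof.* Take a CNF formula with $t$ variables and, repeating clauses if needed, at least $t+1$ clauses. Create one object for each variable, one for each clause, and three objects $y,y_1,y_2$. The first clustering uses as labels the $2t$ literals and $*,\diamond,\omega_1,\omega_2$. The second uses $1,\dots,t+1,\omega'_1,\omega'_2$. Both label sets fit in a set of size $k=2t+4\le n$.

For a variable, let $A_x$ consist of its two literals. For a clause, let $A_x$ consist of its literals and $*$. In both cases let $B_x=\{1,\dots,t+1\}$. Object $y_i$ receives the sets $\{\omega_i\}$ and $\{\omega'_i\}$. Finally, let $A_y=\{\omega_I,\diamond\}$ and $B_y=\{\omega'_J,t+1\}$, where $I$ and $J$ are each uniform on $\{1,2\}$.

If $I=J$, then $d^l=0$. Indeed, we may join $y$ to $y_I$, give all clauses the label $*$, and copy the resulting partition in the second clustering.

Now let $I\ne J$, and suppose that compatible clusterings $C_1,C_2$ induce the same partition. Since $C_2$ cannot join $y$ to $y_I$, we have $C_1(y)=\diamond$, so $y$ is alone in its cluster. Hence $C_2(y)=t+1$, and the variables and clauses occupy at most $t$ clusters. The variables already use $t$ distinct literals in $C_1$, so each clause contains one of these literals. Thus the formula is satisfiable. Conversely, a satisfying assignment gives such a pair $C_1,C_2$.

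If the formula is satisfiable, then $d^l$ vanishes on all four focal pairs and $G_0=0$. Otherwise $\underline{\mathbb E}>0$, while the coupling $I=J$ gives $d_0^M=0$. □

### 3.2. A Formula for the Gaps

Let $\mathcal A$ be a family of $f\ge2$ nonempty subsets of $\Omega$ containing the focal sets of all $m_x$ and $m'_x$. We always have $f<2^k$, and for fuzzy clusterings we may take $f=k$.

The *type* of $(R_1,R_2)$ is the distribution $T$ on $\mathcal A^2$ given by
$$T(A,B)=\tfrac1n|\{x:A_x=A,\ B_x=B\}|.$$
More generally, a type is any distribution on $\mathcal A^2$ whose values are multiples of $1/n$. For regular $d$, the costs $d^l,d^u,d^H$ depend only on the type, so we may write $d^l(T)$, and so on. Distances between distributions on $\mathcal A^2$ are measured in total variation, $\|\cdot\|_{TV}=\frac12\|\cdot\|_1$.

Let $\Gamma_x$ be the set of distributions on $\mathcal A^2$ with marginals $m_x$ and $m'_x$. A coupling is *object-wise* if the pairs $(A_x,B_x)$ are independent, with laws $\gamma_x\in\Gamma_x$. The mean types of object-wise couplings form the polytope
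$$\mathcal P=\Big\{\tfrac1n\sum_x\gamma_x:\gamma_x\in\Gamma_x\Big\}.$$
The mean type under $\sigma_0$ is $\tau_0=\frac1n\sum_x m_x\otimes m'_x$. Let $T_0$ be a type nearest to $\tau_0$, and let $\mathcal T$ be the set of types within distance $f^2/n$ of $\mathcal P$. By rounding coordinates, every distribution on $\mathcal A^2$ is within $f^2/n$ of some type.

**Theorem 3.2.** *Let $d$ be regular with modulus $\rho$, let $M_1,M_2$ be any evidential clusterings, and put*
$$\eta=2\sqrt{\frac{f^3\ln(2f)}{n}},\qquad e_n=2\rho(2\eta).$$
*Then:*

1. *$|\underline{\mathbb E}-d^l(T_0)|\le e_n$ and $|\overline{\mathbb E}-d^u(T_0)|\le e_n$;*
2. *$|d_0^M-\min_{\mathcal T}d^l|\le e_n$ and $|d_1^M-\min_{\mathcal T}d^H|\le e_n$;*
3. *for each of $d_0^M$ and $d_1^M$, some object-wise coupling is optimal up to $2e_n$.*

*In particular,*
$$\Big|G_0-\big(d^l(T_0)-\min_{\mathcal T}d^l\big)\Big|\le2e_n,\qquad \Big|G_1-\big(d^u(T_0)-\min_{\mathcal T}d^H\big)\Big|\le2e_n .$$

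For fixed $k$ and the Rand or partition distance, $e_n=O(n^{-1/2})$. Example 5.1 shows that this order cannot be improved in statements 2 and 3.

Under a general coupling, $T$ need not concentrate around any point. The next two lemmas show that it nevertheless stays close to $\mathcal P$. For $\psi:\mathcal A^2\to\mathbb R$, put
$$h_x(\psi)=\max_{\gamma\in\Gamma_x}\langle\psi,\gamma\rangle,\qquad h(\psi)=\tfrac1n\sum_xh_x(\psi)=\max_{\tau\in\mathcal P}\langle\psi,\tau\rangle .$$

**Lemma 3.1.** *Let $\Psi$ be a finite family of functions on $\mathcal A^2$, each with values in an interval of length $L$. For every coupling $\sigma$,*
$$\mathbb E_\sigma\max_{\psi\in\Psi}\big(\langle\psi,T\rangle-h(\psi)\big)\le L\sqrt{\frac{2\ln|\Psi|}{n}}.$$
*For $\sigma=\sigma_0$, the bound also holds with $\langle\psi,\tau_0\rangle$ in place of $h(\psi)$.*

*Proof.* Fix $\psi$ and $x$. By duality (A2), there are functions $g_x,g'_x$ with
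$$g_x(A)+g'_x(B)\ge\psi(A,B),\qquad \mathbb Eg_x(A_x)+\mathbb Eg'_x(B_x)=h_x(\psi).$$
Replace $g_x(A)$ by $\max_B(\psi(A,B)-g'_x(B))$, and then $g'_x(B)$ by $\max_A(\psi(A,B)-g_x(A))$. These replacements preserve feasibility and do not increase the functions, so the pair remains optimal. Each function now has oscillation at most $L$. Moreover,
$$\langle\psi,T\rangle-h(\psi)\le\tfrac1n\sum_x\big(g_x(A_x)-\mathbb Eg_x(A_x)\big)+\tfrac1n\sum_x\big(g'_x(B_x)-\mathbb Eg'_x(B_x)\big).$$
Each sum involves only one clustering, so its terms are independent under every $\sigma$. Take the maximum over $\psi$ in each sum and apply (A1) twice.

Under $\sigma_0$ the pairs $(A_x,B_x)$ are independent, so (A1) applies directly to $\langle\psi,T-\tau_0\rangle$. □

Applying Lemma 3.1 to a fine net of test functions would lose a factor $\sqrt{\log n}$. To avoid this, we use the fact that all $h_x$ are linear on the cells of one hyperplane arrangement. This fact is familiar from the theory of regular subdivisions of products of simplices [6], and we include its proof.

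**Lemma 3.2.** *For every coupling $\sigma$, we have $\mathbb E_\sigma\operatorname{dist}(T,\mathcal P)\le\eta$.*

*Proof.* By the minimax theorem,
$$\operatorname{dist}(T,\mathcal P)=\max_{\psi\in[0,1]^{\mathcal A^2}}\big(\langle\psi,T\rangle-h(\psi)\big). \tag{2}$$
View $\mathcal A^2$ as the edge set of a complete bipartite graph. A *cycle vector* $\chi$ takes the values $+1$ and $-1$ alternately along a simple cycle, and is zero elsewhere. There are at most $(f+1)^{2f}$ cycle vectors. The hyperplanes $\langle\psi,\chi\rangle=0$ divide the cube into closed full-dimensional cells.

Fix a cell, an interior point $\psi^\circ$ of it, and $\gamma\in\Gamma_x$ optimal for $\psi^\circ$. For $\gamma'\in\Gamma_x$, the difference $\gamma'-\gamma$ has zero row and column sums. By flow decomposition, it is a positive combination of cycle vectors $\chi$ whose nonzero entries have the same signs as those of $\gamma'-\gamma$.

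For each such $\chi$, we have $\gamma+t\chi\in\Gamma_x$ for small $t>0$. Hence $\langle\psi^\circ,\chi\rangle\le0$, and the inequality is strict because $\psi^\circ$ is interior. It follows that $\langle\psi,\chi\rangle\le0$ throughout the cell. Thus $\gamma$ is optimal throughout the cell, and $h_x$ is linear there.

The maximum in (2) is therefore attained at a vertex of a cell. Each vertex is determined by $f^2$ hyperplanes, chosen among those above and the $2f^2$ facets of the cube. The number of vertices is thus at most
$$\big((f+1)^{2f}+2f^2\big)^{f^2}\le(2f)^{2f^3}.$$
Apply Lemma 3.1 to the set of vertices, with $L=1$. □

*Proof of Theorem 3.2.* Let $c$ be one of $d^l,d^u,d^H$. Two types at distance $\delta$ can be realized by pairs $(R_1,R_2)$ and $(R'_1,R'_2)$ that agree outside $\delta n$ objects. The Hausdorff distance between $C(R_i)$ and $C(R'_i)$ is then at most $\rho(\delta)$. The triangle inequality gives
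$$|c(T)-c(T')|\le2\rho(\|T-T'\|_{TV}). \tag{3}$$
Under an object-wise coupling with mean type $\tau$, the variance of $T(A,B)$ is at most $\tau(A,B)/n$. Hence
$$\mathbb E\|T-\tau\|_{TV}\le\frac12\sum_{A,B}\sqrt{\frac{\tau(A,B)}{n}}\le\frac{f}{2\sqrt n}. \tag{4}$$

By the choice of $T_0$, we have $\|T-T_0\|_{TV}\le2\|T-\tau_0\|_{TV}$. Statement 1 follows from (3), (4) and Jensen's inequality, since $f/\sqrt n\le\eta$.

Next let $\sigma$ be any coupling. Given $T$, choose a nearest point $\tau\in\mathcal P$ and a type $T'$ nearest to $\tau$. Then $T'\in\mathcal T$ and $\|T-T'\|_{TV}\le2\operatorname{dist}(T,\mathcal P)$. By (3), Lemma 3.2 and Jensen's inequality,
$$\mathbb E_\sigma c\ge\min_{\mathcal T}c-e_n .$$

Conversely, let $T^*$ minimize $c$ on $\mathcal T$. Some $\tau\in\mathcal P$ lies within $\min\{1,f^2/n\}\le f/\sqrt n$ of $T^*$. Take an object-wise coupling with mean type $\tau$. By (4), it satisfies $\mathbb E\|T-T^*\|_{TV}\le\frac{3f}{2\sqrt n}\le2\eta$. Its expected cost is therefore at most $\min_{\mathcal T}c+e_n$. These two bounds prove statements 2 and 3. □

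### 3.3. Explicit Criteria

For the partition distance, the lower gap has a direct meaning in Dempster–Shafer theory. Let $Bel_x$ be the belief function of $m_x$, and $Pl'_x$ the plausibility function of $m'_x$. For a permutation $\pi$ of $\Omega$, define
$$\kappa(\pi)=\frac1n\sum_x\ \sum_{\pi(A)\cap B=\emptyset}m_x(A)m'_x(B),\qquad
\kappa^*(\pi)=\frac1n\sum_x\max_{S\subseteq\Omega}\big(Bel_x(S)-Pl'_x(\pi(S))\big).$$
The first quantity is the average of Dempster's degree of conflict. The second is the average of the least conflict attainable under unknown dependence (cf. [8]).

**Theorem 3.3.** *Let $d$ be the partition distance and $\zeta=\sqrt{2\ln(k!)/n}$. For all evidential clusterings,*
$$0\le\min_\pi\kappa(\pi)-\underline{\mathbb E}\le\zeta,\qquad 0\le\min_\pi\kappa^*(\pi)-d_0^M\le\zeta .$$
*Hence $G_0$ is within $\zeta$ of $\min_\pi\kappa(\pi)-\min_\pi\kappa^*(\pi)$.*

*Proof.* Let $\psi_\pi(A,B)$ be the indicator of $\pi(A)\cap B\ne\emptyset$. Once $\pi$ is fixed, the labels can be chosen separately for each object. Therefore $d^l=1-\max_\pi\langle\psi_\pi,T\rangle$. Clearly $\langle\psi_\pi,\tau_0\rangle=1-\kappa(\pi)$.

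We also have $h(\psi_\pi)=1-\kappa^*(\pi)$, by (A3). Indeed, the neighbours of a family of sets with union $S$ are the sets that meet $\pi(S)$, and the largest family with union $S$ has mass $Bel_x(S)$.

The two left inequalities follow by fixing a minimizing $\pi$ and using, respectively, $\sigma_0$ and an object-wise coupling attaining $h(\psi_\pi)$. The two right inequalities follow from Lemma 3.1, applied to the $k!$ functions $\psi_\pi$. □

The error in Theorem 3.3 does not depend on $f$, and it vanishes whenever $k\log k=o(n)$. For fuzzy clusterings, the summands of $\kappa$ and $\kappa^*$ are $1-\sum_i\mu_x(i)\mu'_x(\pi(i))$ and $\sum_i(\mu_x(i)-\mu'_x(\pi(i)))_+$. Both minimizations are then assignment problems.

For the Rand distance, we obtain valid quantitative replacements for [4, Theorem 3.8]. For two fuzzy clusterings, define their *joint fuzziness*
$$v=\frac1n\sum_x\big(1-\|\mu_x\|^2\big)\big(1-\|\mu'_x\|^2\big).$$
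It vanishes exactly when each object is hard in at least one of the two clusterings. For evidential clusterings, let $\alpha_i$ be the mass that $M_i$ assigns to non-singletons, averaged over the objects. Put $\alpha=\min\{\alpha_1,\alpha_2\}$.

**Theorem 3.4.** *Let $d$ be the Rand distance.*

1. *If both clusterings are fuzzy, then $G_0=G_1$ and*
$$\frac{v^2}{8k^2}-\frac1{8n}\le G_1\le4\sqrt v+\frac2n .$$
2. *For all evidential clusterings, $G_1\ge\dfrac{\alpha^2}{8k^3}-\dfrac1n$. If one of them is rough, then also $G_1\le2\alpha$ and $G_0=0$.*

*Proof.* In the fuzzy case the three costs coincide, so $G_0=G_1$.

*Lower bound in 1.* For sign vectors $s,s'\in\{\pm1\}^\Omega$, set
$$\Delta_x(i,j)=\tfrac14\mu_x(i)\mu'_x(j)\big(s_i-\langle s,\mu_x\rangle\big)\big(s'_j-\langle s',\mu'_x\rangle\big),\qquad \bar\Delta=\tfrac1n\sum_x\Delta_x .$$
Both $\mu_x\otimes\mu'_x+\Delta_x$ and $\mu_x\otimes\mu'_x-\Delta_x$ belong to $\Gamma_x$. Also $\|\Delta_x\|\le\|\Delta_x\|_1\le\frac14$.

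By (1), the expected distance under an object-wise coupling $(\gamma_x)$ is a constant minus $\frac2{n^2}\sum_{x\ne y}\langle\gamma_x,\gamma_y\rangle$. Average this expression over two couplings, one using the plus sign for all objects and the other the minus sign. The terms linear in $\Delta$ cancel, and we obtain
$$G_1\ge\frac2{n^2}\sum_{x\ne y}\langle\Delta_x,\Delta_y\rangle\ge2\|\bar\Delta\|^2-\frac1{8n}.$$
Now $\langle s\otimes s',\Delta_x\rangle=\frac14\operatorname{Var}_{\mu_x}(s)\operatorname{Var}_{\mu'_x}(s')$. For uniformly random $s$, the mean of $\operatorname{Var}_{\mu_x}(s)$ is $1-\|\mu_x\|^2$. So some choice of $s,s'$ gives $\langle s\otimes s',\bar\Delta\rangle\ge v/4$. Since $\|s\otimes s'\|=k$, this choice has $\|\bar\Delta\|\ge v/(4k)$.

*Upper bound in 1.* Put $u_x=1-\max_i\mu_x(i)$, so that $u_x\le1-\|\mu_x\|^2$. Define $u'_x$ likewise, and let $Y=\{x:u_x\le u'_x\}$. Overwrite $C_1(x)$ by a fixed mode of $\mu_x$ for $x\in Y$, and $C_2(x)$ by a fixed mode of $\mu'_x$ for $x\notin Y$. The expected number of changed labels is $\sum_x\min\{u_x,u'_x\}\le n\sqrt v$. Under any coupling, the expected distance thus changes by at most $2\sqrt v$.

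The new table is $p'+p''$. Here $p'$ is contributed by $X\setminus Y$ and depends only on $C_1$, while $p''$ is contributed by $Y$ and depends only on $C_2$. In (1), only the term $-4\langle p',p''\rangle$ has an expectation that depends on the coupling. By the Cauchy–Schwarz inequality, this expectation differs from its value under $\sigma_0$ by at most
$$4\sqrt{\mathbb E\|p'-\mathbb Ep'\|^2\ \mathbb E\|p''-\mathbb Ep''\|^2}\le\frac{4\sqrt{(n-|Y|)|Y|}}{n^2}\le\frac2n .$$
Comparing $\sigma_0$ with an optimal coupling gives $G_1\le4\sqrt v+2/n$.

*Lower bound in 2.* Fix $R_1,R_2$. Let $\beta_i$ be the fraction of objects whose set in $R_i$ is not a singleton, and let $\beta=\min\{\beta_1,\beta_2\}$.

Fix $C_1\in C(R_1)$. One of its clusters contains a set $Y$ of $r\ge\beta_2n/k$ objects with $|B_x|\ge2$. For $x\in Y$, choose distinct labels $j_x^+,j_x^-\in B_x$, and let $\delta_x\in\mathbb R^\Omega$ be the indicator vector of $j_x^+$ minus that of $j_x^-$. For a uniformly random sign vector $s$, we have $\mathbb E\sum_x|\langle s,\delta_x\rangle|=r$. Fix $s$ for which the sum is at least $r$, and swap $j_x^+$ with $j_x^-$ whenever $\langle s,\delta_x\rangle<0$. Then $\|\sum_x\delta_x\|^2\ge r^2/k$.

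Fix compatible labels outside $Y$. For $\xi\in\{\pm1\}^Y$, let $C^\xi\in C(R_2)$ give $x\in Y$ the label $j_x^{\xi_x}$. Then $d(C_1,C^\xi)$ is a multilinear polynomial in $\xi$ of degree at most two. Since $C_1$ joins all pairs in $Y$, its quadratic part is
$$-\frac1{4n^2}\sum_{x\ne y}\xi_x\xi_y\langle\delta_x,\delta_y\rangle .$$
Its mean over all $\xi$, minus its mean over the two constant vectors $\xi$, is therefore
$$\frac{\|\sum_x\delta_x\|^2-2r}{4n^2}\ge\frac{\beta_2^2}{4k^3}-\frac1{2n}.$$
The first mean is at most $d^u$, and the second is at least $\min_{C_2\in C(R_2)}d(C_1,C_2)$. This holds for every $C_1$, and also with the two clusterings exchanged. Consequently,
$$d^u-d^H\ge\frac{\beta^2}{4k^3}-\frac1{2n}.$$
Each $\beta_i$ has mean $\alpha_i$ and variance at most $1/(4n)$. Thus $\mathbb E\beta\ge\alpha-n^{-1/2}$, which gives $\mathbb E\beta^2\ge\alpha^2/2-1/n$. The claim follows from $G_1\ge\mathbb E_{\sigma_0}(d^u-d^H)$.

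*Upper bound in 2.* If one clustering is rough, the coupling is unique. Hence $G_0=0$ and $G_1=\mathbb E(d^u-d^H)$. By the triangle inequality, $d^u-d^H$ is at most the smaller of the diameters of $C(R_1)$ and $C(R_2)$. This is at most $2\beta$, and $\mathbb E\beta\le\alpha$. □

**Corollary 3.1.** *Consider the Rand distance and a sequence of pairs of evidential clusterings with $k$ bounded and $n\to\infty$. If both clusterings are fuzzy, the two gaps tend to zero iff $v\to0$. If one clustering is rough, the two gaps tend to zero iff $\alpha\to0$. In all cases, $G_1\to0$ implies $\alpha\to0$.*

## 4. Approximation Methods

The results of Section 3 replace couplings of exponentially large distributions by polytopes with short descriptions. We now turn this into deterministic algorithms, starting with a fixed number of clusters.

**Theorem 4.1.** *Fix $k$, and let $d$ be regular, rational-valued and computable in polynomial time from the table. Then $\underline{\mathbb E}$ and $\overline{\mathbb E}$ can be computed exactly in polynomial time. The values $d_0^M,d_1^M,G_0,G_1$ can be computed within additive error $e_n$ in polynomial time, and within any $\varepsilon>0$ in time $F(\varepsilon)N^{O(1)}$. The exponents and the function $F$ may depend on $k$ and $d$.*

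*Proof.* There are at most $(n+1)^{f^2}$ types. Given a type, enumerate the ways to split the objects in each class $(A,B)$ according to their first label $i\in A$. For each of these, enumerate the further splittings according to the second label $j\in B$. There are at most $(n+1)^{f^2k^2}$ outcomes, and each determines a table.

Taking minima and maxima gives $d^l(T)$, $d^u(T)$ and one of the two directed Hausdorff distances. Reversing the order of the labels gives the other. The law of $T$ under $\sigma_0$ is computed by adding one object at a time. This yields both expectations exactly.

Membership in $\mathcal T$ is a linear feasibility problem, so the two minima in Theorem 3.2 can be computed in polynomial time. Finally, $e_n>\varepsilon$ only if $n$ is bounded in terms of $\varepsilon$. In that case we solve the transport problems directly. □

For the Rand distance, $k$ need not be fixed. For each object $x$, consider laws of a quadruple $(A,B,i,j)$ such that $i\in A$, $j\in B$, and $(A,B)$ has a law in $\Gamma_x$. Let $\mathcal Q$ be the set of averages over $x$ of the resulting laws of $(i,j)$. Let $\mathcal Q_0\subseteq\mathcal Q$ be obtained by requiring $(A,B)\sim m_x\otimes m'_x$. Both sets are projections of polytopes with descriptions of size polynomial in $N$. Formula (1) defines $D$ on them.

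**Proposition 4.1.** *Let $d$ be the Rand distance and $\lambda=((\ln k)/n)^{1/3}$. Then $\underline{\mathbb E}$, $\overline{\mathbb E}$ and $d_0^M$ are within $120\lambda$ of $\min_{\mathcal Q_0}D$, $\max_{\mathcal Q_0}D$ and $\min_{\mathcal Q}D$, respectively.*

*Proof.* Given $q\in\mathcal Q$, draw the corresponding quadruples independently. This produces a coupling, together with compatible hard clusterings whose table $p$ has mean $q$. For $q\in\mathcal Q_0$, the coupling can be taken to be $\sigma_0$. Each of $p,a,b$ has total variance at most $1/n$, so $|\mathbb ED(p)-D(q)|\le2/n$. Since $d^l\le D(p)\le d^u$,
$$d_0^M\le\min_{\mathcal Q}D+\tfrac2n,\qquad \underline{\mathbb E}\le\min_{\mathcal Q_0}D+\tfrac2n,\qquad \overline{\mathbb E}\ge\max_{\mathcal Q_0}D-\tfrac2n .$$
As $2/n\le120\lambda$, it remains to prove the opposite inequalities.

Let $V(p)=(p,a,b)\in\mathbb R^K$, where $K=k^2+2k$. Its entries are nonnegative and sum to 3. For probability vectors $z,z'$ we have $\big|\|z\|^2-\|z'\|^2\big|\le2\|z-z'\|_\infty$. Hence
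$$|D(p)-D(q)|\le8\|V(p)-V(q)\|_\infty . \tag{5}$$
By the minimax theorem,
$$\min_{q\in\mathcal Q}\|V(p)-V(q)\|_\infty=\max_{\|w\|_1\le1}\Big(\langle w,V(p)\rangle-\max_{q\in\mathcal Q}\langle w,V(q)\rangle\Big). \tag{6}$$
For a positive integer $r$, round the entries of $w$ toward zero to multiples of $1/r$. This changes the expression in parentheses by at most $6/r$. There are at most $(2K+1)^r\le k^{5r}$ rounded vectors.

Write $\langle w,V(p)\rangle=\sum_{ij}\varphi_w(i,j)p_{ij}$, where $\varphi_w(i,j)\in[-1,1]$ is the sum of the entries of $w$ for cell $(i,j)$, row $i$ and column $j$. Put $\psi_w(A,B)=\max_{A\times B}\varphi_w$. Every table $p$ compatible with $(R_1,R_2)$ satisfies $\langle w,V(p)\rangle\le\langle\psi_w,T\rangle$. Moreover, the maximum of $\langle w,V(q)\rangle$ is $h(\psi_w)$ over $\mathcal Q$, and $\langle\psi_w,\tau_0\rangle$ over $\mathcal Q_0$.

Apply Lemma 3.1 with $L=2$ and $r=\lceil1/\lambda\rceil\le2/\lambda$. Under any coupling, the expected maximum of (6) over all compatible tables is at most
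$$\frac6r+2\sqrt{\frac{10r\ln k}{n}}\le15\lambda .$$
Under $\sigma_0$, the same holds with $\mathcal Q_0$ in place of $\mathcal Q$. Inequality (5) completes the proof. □

To optimize $D$, we enumerate approximate statistics and solve a linear program for each, as in [1]. The enumeration is short because the rounded statistics are sparse, an idea also used in [2].

**Theorem 4.2.** *For the Rand distance, any $k\le n$ and $\varepsilon\in(0,1)$, the values $\underline{\mathbb E}$, $\overline{\mathbb E}$, $d_0^M$ and $G_0$ can be computed deterministically within additive error $\varepsilon$ in time $N^{O(1/\varepsilon)}+F(\varepsilon)N^{O(1)}$. Here $F$ and the implied constants do not depend on $k$.*

*Proof.* Let $r=\lceil16/\varepsilon\rceil$. Enumerate the nonnegative vectors $z\in\frac1r\mathbb Z^K$ whose entries sum to at most 3. There are at most $(K+1)^{3r}$ of them. For each $z$, use linear programming to find $q\in\mathcal Q$ with $z\le V(q)\le z+1/r$ in every coordinate, if one exists.

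Every point of $\mathcal Q$ shares such a box with one of the points found. By (5), we thus obtain the minimum and maximum of $D$ on $\mathcal Q$ within $\varepsilon/2$. The same procedure applies to $\mathcal Q_0$.

Since $k\le n$, we have $120\lambda\le\varepsilon/2$ for all $n$ above a threshold depending only on $\varepsilon$. Above this threshold, Proposition 4.1 gives the result. Below it, both $n$ and $k$ are bounded, and we evaluate the definitions directly. For $G_0$, run the algorithm with $\varepsilon/2$. □

We next show that some restrictions are necessary. NP-hardness of computing the pair $(d^l,d^u)$ is asserted in [4, Theorem 3.4], but the argument there reduces the problem *to* integer programming. The first statement below supplies a reduction in the required direction.

In *gap coverage*, we are given a set system and an integer $t$. We must distinguish the case where some $t$ sets cover the universe from the case where any $t$ sets cover at most $2/3$ of it.

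**Theorem 4.3.** *Let $k$ be part of the input.*

1. *For the Rand distance, each of $\underline{\mathbb E},\overline{\mathbb E},d_0^M,d_1^M$ is NP-hard to compute, even for a rough clustering compared with a hard one. Unless P = NP, none can be approximated within $\varepsilon$ in time polynomial in $N$ and $1/\varepsilon$.*
2. *For the partition distance, approximating $\underline{\mathbb E}$ or $d_0^M$ within any fixed additive error below $1/6$ is NP-hard.*
3. *For the Rand distance, an algorithm approximating $\underline{\mathbb E}$ or $d_0^M$ within $\varepsilon$ in time $F(\varepsilon)N^{o(1/\varepsilon)}$ would solve gap coverage in time $F'(t)N^{o(t)}$, for some function $F'$.*

*Proof.* For statement 1, take an instance of Exact Cover by 3-Sets with universe $U$, in which every element lies in some triple. For $x\in U$, let $A_x$ consist of the triples containing $x$. Add $z$ objects, all confined to one new label, so that $n$ exceeds the number of triples. Take $k=n$.

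Every compatible clustering satisfies $n^2\|a\|^2\le z^2+3|U|$, and equality is attainable iff an exact cover exists. Its Rand distance to the one-cluster partition is $1-\|a\|^2$. Its distance to the partition into singletons is $\|a\|^2-1/n$. The first comparison proves hardness of $\underline{\mathbb E}=d_0^M$, and the second proves hardness of $\overline{\mathbb E}=d_1^M$. These values are multiples of $n^{-2}$, so an approximation within $1/(3n^2)$ determines them.

For statements 2 and 3, take an instance of gap coverage. We may assume that each element lies in some set. The objects are the elements, all replicated equally often so that $n\ge k$. Let $A_x$ consist of the sets containing $x$, and let $B_x=\{1,\dots,t\}$. Then $\underline{\mathbb E}=d_0^M=d^l$, and this value is zero if $t$ sets cover the universe.

In the other case, consider any compatible table and put $\ell_j=b_j-\max_ip_{ij}$ for $j\le t$. The objects counted by $\sum_j\max_ip_{ij}$ are covered by $t$ sets, so $\sum_j\ell_j\ge1/3$. The partition distance is therefore at least $1/3$. The Rand distance is at least the fraction of pairs joined only by the second clustering, which is
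$$\sum_j\Big(b_j^2-\sum_ip_{ij}^2\Big)\ge\sum_jb_j\ell_j\ge\sum_j\ell_j^2\ge\frac1{9t}.$$
Statement 2 follows from (A4). Statement 3 follows by taking $\varepsilon=1/(20t)$. □

Thus, reducing the exponent in Theorem 4.2 to $o(1/\varepsilon)$ would also improve the order of the exponent of exhaustive search for gap coverage. Conditional lower bounds for that problem are studied in [12].

## 5. Illustrative Examples

We give three examples that can be analysed by hand. All have $k=2$. Put $\xi_x=1$ if $C_1(x)=C_2(x)$ and $\xi_x=-1$ otherwise, and let $S=\sum_x\xi_x$. The Rand distance is then $\frac12(1-S^2/n^2)$, and the partition distance is $\frac12(1-|S|/n)$.

**Example 5.1 (the rate in Theorem 3.2).** Split $X$ into sets $Y$ and $Z$, each of size $m=n/2$. Let $M_1$ be fuzzy and uniform on every object. Let $M_2$ be fuzzy and uniform on $Z$, and assign $Y$ to cluster 1.

Under every coupling, $S_Y=\sum_{x\in Y}\xi_x$ is a sum of $m$ independent uniform signs. Since $\mathbb ES_Y^4\le3m^2$, Hölder's inequality gives $\mathbb E|S_Y|\ge\sqrt{m/3}$. Every object-wise coupling has $\mathbb ES^2\le m^2+m$, and hence $\mathbb E|S|\le m+\frac12$. Taking $f=2$, every type in $\mathcal T$ has $|S|\le m+8$.

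Now let $C_2$ copy $C_1$ on $Z$ when $S_Y\ge0$, and take the opposite labels on $Z$ otherwise. This is a coupling, because the labels of $C_1$ on $Z$ are uniform and independent of $S_Y$. It has $|S|=m+|S_Y|$.

This coupling improves on every object-wise coupling by at least $1/\sqrt{24n}$ for the Rand distance, and by at least $(\sqrt{m/3}-\frac12)/(2n)$ for the partition distance. For both distances, its cost is also below $\min_{\mathcal T}d^l=\min_{\mathcal T}d^H$ by at least a constant times $n^{-1/2}$, for large $n$.

**Example 5.2 (the exponents of $v$ in Theorem 3.4).** In the previous example, take $|Z|=\theta n$ instead. Then $v=\theta/4$. Every coupling has $\mathbb ES^2\le2\theta^2n^2+2n$, so $G_1\le16v^2+1/n$.

Next, take $\mu_x=\mu'_x=(1-\theta,\theta)$ for all $x$. Then $d_1^M=0$. Under $\sigma_0$, each $\xi_x$ equals $-1$ with probability $2\theta(1-\theta)=\sqrt v\le\frac12$. Hence
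$$G_1=2\big(1-\tfrac1n\big)\sqrt v\,(1-\sqrt v)\ge\tfrac12\sqrt v .$$
Thus neither exponent of $v$ can be improved.

**Example 5.3 (comparison with sampling).** Let $A_x=\Omega$ for all $x$, let $M_2$ be hard, and use the Rand distance. Then $\underline{\mathbb E}=0$. A uniformly sampled compatible clustering has distance at most $1/4$ only if $|S|\ge n/\sqrt2$. By Hoeffding's inequality, this has probability at most $2e^{-n/4}$. Algorithms 1 and 3 of [4] therefore need at least $e^{n/4}/4$ samples in total to reach error $1/4$ with probability $1/2$. Theorem 4.1 gives the exact value in polynomial time.

## 6. Conclusion

In this article, we replaced the equivalence theorems of [4] by a corrected exact criterion and, for regular base metrics, by formulas for both gaps with an explicit error. For the Rand and partition distances and fixed $k$, the error has order $n^{-1/2}$, and this order is attained. We also obtained explicit asymptotic criteria for the Rand distance and deterministic additive approximation schemes. The schemes are complexity results, and we have not tried to make their constants or exponents practical.

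The following problems remain open: 1) finding an approximation scheme for $d_1^M$ under the Rand distance when $k$ is unbounded; 2) determining the best dependence on $f$ in Theorem 3.2 and the best rate in Proposition 4.1; 3) determining the complexity of computing the transport-theoretic measures exactly for fixed $k$.

## A. Standard Results

**(A1) Maximal inequality** [3, Chapter 2]. Suppose that each of $Z_1,\dots,Z_q$ is an average of $n$ independent centred variables, each with values in an interval of length $L$. Then $\mathbb E\max_jZ_j\le L\sqrt{(\ln q)/(2n)}$. No independence between the $Z_j$ is required.

**(A2) Transport duality** [13]. Let $m,m'$ be distributions on finite sets. The maximum of $\langle\psi,\gamma\rangle$ over their couplings $\gamma$ equals the minimum of $\langle g,m\rangle+\langle g',m'\rangle$ subject to $g(A)+g'(B)\ge\psi(A,B)$ for all $A,B$. Both optima are attained. For optimal $g,g'$, the constraints are tight on the support of every optimal coupling.

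**(A3) Strassen's theorem, finite form** [14]. Let $m,m'$ be distributions on the two sides of a finite bipartite graph. The least probability of a non-edge, over all couplings, is $\max_{\mathcal U}\big(m(\mathcal U)-m'(\mathcal N(\mathcal U))\big)$. Here $\mathcal U$ ranges over the subsets of the first side, and $\mathcal N(\mathcal U)$ is its set of neighbours.

**(A4) Hard problems.** Satisfiability and Exact Cover by 3-Sets are NP-complete [10]. For every $\delta>0$, given a set system and an integer $t$, it is NP-hard to distinguish the case where some $t$ sets cover the universe from the case where any $t$ sets cover at most a fraction $1-1/e+\delta$ of it [9]. In particular, gap coverage is NP-hard.
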